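# Unlearning an Unknown Corrupt Minority under the Polyak-Łojasiewicz Inequality, with Near-Optimal Audits for Every Gradient Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning usually starts from a list of samples to remove. When these samples are corrupt, the list is rarely available, and inspecting a sample is expensive. Robust training needs no list, but it stops at an error floor. We determine how much of this floor a few inspections, or *audits*, can remove. Suppose that $f\le n/2$ of the $n$ samples are arbitrary, that the loss on the others is smooth and $\mu$-Polyak-Łojasiewicz, and that the eigenvalues of their gradient covariance are bounded by known values $\lambda_1\ge\lambda_2\ge\cdots$. With $k$ audits times a polylogarithmic factor, a variant of gradient descent converges linearly, with high probability, to an excess retain loss of order
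$$\frac fn\cdot\frac{\lambda_1+\dots+\lambda_k}{k\mu}.$$
For every spectrum and every $k\le n/32$, no algorithm with $k$ audits can guarantee better up to constants, even for the quadratic loss. The logarithmic factors do not involve the dimension. When the retained gradients have bounded second moments, the same method gives noisy gradient descent an unlearning certificate in total variation.

## 1. Introduction

Large training sets contain mislabeled and poisoned samples, and removing their influence is one of the main uses of machine unlearning. This use differs from honoring a deletion request, because nobody tells the model owner which samples to forget. An expert can inspect a given sample, but can do so for only a small part of the data. Goel et al. (2024) call this problem *corrective unlearning*. In their experiments, retraining can fail to remove a manipulation even after 80% of the manipulated samples have been deleted.

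Robust training offers a partial answer. Allouah et al. (2024, 2025) train with the coordinate-wise trimmed mean of the gradients. For smooth losses satisfying the Polyak-Łojasiewicz (PL) inequality, their algorithm TRIMGRAD reaches excess retain loss $O(f\zeta_\star^2/(n\mu))$ when $f=O(n/P)$. Here $\zeta_\star$ and $P$ control the trace of the second moment of the retained gradients. Spectral filters replace the trace with the top eigenvalue (Diakonikolas et al., 2019; Prasad et al., 2020). However, an error floor and a breakdown point are unavoidable without further information (Allouah et al., 2023). To go below the floor, Allouah et al. (2024) fine-tune on the retain set, which requires knowing the entire forget set.

Intermediate forms of knowledge have also been studied. Semi-verified learning supplies a few random clean samples (Charikar et al., 2017), and Black and Ye (2025) let a distribution tester choose which samples to verify. We give the learner this second kind of access and ask what each verification is worth.

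**Contributions.** We propose AUDITGRAD, whose error on smooth PL losses is governed by the *mean of the top $k$ eigenvalues* of the gradient covariance. For $f\le n/2$ and $k\le n/32$, we prove a lower bound for every spectrum that matches up to polylogarithmic factors in the number of audits. Thus audits help to the extent that the spectrum decays, even when its trace grows with the dimension. With enough audits, the upper bound also holds beyond the breakdown point, for corrupt majorities of known size, and for stationary points of general smooth losses. These guarantees follow from one aggregation rule, whose audit cost is only polylogarithmic in the length of training.

## 2. Problem Statement

Let $\mathcal S=(z_1,\dots,z_n)$ be a training set, and let $\ell(\theta;z)$ be differentiable in $\theta\in\mathbb R^d$. The indices are split into an unknown *forget set* $F$ and a *retain set* $R$. The objective is
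$$\mathcal L(\theta):=\frac1{|R|}\sum_{i\in R}\ell(\theta;z_i),\qquad \mathcal L_\star:=\inf_\theta\mathcal L(\theta)>-\infty.$$
Nothing is assumed about the samples in $F$. The learner knows an integer $1\le f<n$ such that $m:=n-f$ satisfies $m\le|R|\le2m$. This covers both $|F|\le f\le n/2$ and $|F|=f<n$.

**Definition 1** (Audit). *An audit of index $i$ reveals whether $i\in F$. An audited algorithm may evaluate all $n$ losses and their gradients, and may choose its audits adaptively.*

The goal is approximate retraining in the sense of Allouah et al. (2024), namely $\mathcal L(\hat\theta)-\mathcal L_\star\le\varepsilon$, with few audits.

We write
$$M(\theta):=\frac1{|R|}\sum_{i\in R}\nabla\ell(\theta;z_i)\nabla\ell(\theta;z_i)^\top,\qquad C(\theta):=M(\theta)-\nabla\mathcal L(\theta)\nabla\mathcal L(\theta)^\top.$$
For $M\succeq0$, the Ky Fan norm $\|M\|_{(k)}$ is the sum of its $k$ largest eigenvalues. Given $\lambda_1\ge\dots\ge\lambda_d\ge0$, let $\bar\lambda_k:=(\lambda_1+\dots+\lambda_k)/k$. Eigenvalues beyond the $d$-th count as zero. The notation $\widetilde O$ hides a fixed power of $\log(nT/\delta)$, where $T$ is the number of steps and $\delta\in(0,1/2)$ is the failure probability.

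**Limits of auditing.** The quadratic loss already limits what $k$ audits can achieve, whatever the computation used.

**Proposition 1.** *Let $f\le n/2$, $1\le k\le n/32$, $\mu>0$, and $\ell(\theta;z)=\frac\mu2\|\theta-z\|^2$. For every $\lambda_1\ge\dots\ge\lambda_d\ge0$, there are a dataset and a random forget set of size $f$ such that $C(\theta)\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ always holds, and every algorithm with at most $k$ audits satisfies*
$$\mathcal L(\hat\theta)-\mathcal L_\star\ge\frac1{1224}\cdot\frac fm\cdot\frac{\bar\lambda_k}{\mu}$$
*with probability at least $1/512$.*

## 3. Robust Training with AUDITGRAD

At each step, we receive vectors $v=(v_1,\dots,v_n)$ and must estimate $\sum_{i\in R}v_i$. The aggregation rule AGG has three parts.

**Fair trimming.** For a scale $\Lambda>0$, we choose weights by solving the convex program
$$\max_{p\in(0,1]^n}\ \sum_{i=1}^n\ln p_i\quad\text{subject to}\quad\Big\|\sum_ip_iv_iv_i^\top\Big\|_{(k)}\le\Lambda.\tag{1}$$
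The objective is that of proportional fairness (Kelly, 1997). It makes $p$ close to the indicator of every feasible retain set at once. As a result, the weighted sum is accurate outside the top $k$ eigendirections, and only those directions need audits. Treating a leading eigenspace separately is an idea from list-decodable and semi-verified estimation (Diakonikolas et al., 2021; arXiv:2307.13352). We select the scale by the method of Lepski (1990).

**Allocating audits.** Within the leading directions, a sample is audited with probability roughly proportional to the squared norm it has accumulated during training. This accounts for the factor $f/n$ in the error.

**Reusing audits.** Later gradients depend on earlier audits, so naive reuse can overfit. We use a chain of exponentiated-gradient learners (Kivinen and Warmuth, 1997), each predicting the difference between two independent audit samples. Lazy updates follow Hardt and Rothblum (2010), and the counting of transcripts follows Dwork et al. (2015). Sample reuse for bounded scalar queries is well studied (Bassily et al., 2016; Huh, 2026; Gribelyuk et al., 2026), and we claim no novelty for that case. Here the queries are unbounded vectors and the error must scale with their second moment. The variance-dependent mechanism of Feldman and Steinke (2018) pays a factor $\sqrt T$ in sample size, which Lemma 3 avoids.

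Given a budget $\Gamma>0$, let $q:=1+\lceil\log_2T\rceil$. The rule $\mathrm{AGG}(v)$ is as follows.

1. For $j=0,\dots,q-1$, solve (1) with $\Lambda_j:=2^{-j}\Gamma$ to obtain $p^j$.
2. Let $\Pi$ be the orthogonal projection onto the span of the top $\min\{k,d\}$ eigenvectors of all $q$ matrices $\sum_ip^j_iv_iv_i^\top$.
3. Let $c_j:=(I-\Pi)\sum_ip_i^jv_i$ and $\rho_j:=\sqrt{2f\Lambda_j/k}$. Set $c:=c_j$ for the largest $j$ such that $\|c_j-c_i\|\le2\rho_i$ for all $i<j$.
4. Submit $(\Pi v_1,\dots,\Pi v_n)$ to the estimator of Lemma 4, obtain $a$, and return $c+\Pi a$. One copy of this estimator, with parameters $qk$ and $q\Gamma$, serves all $T$ steps.

> **Algorithm 1** AUDITGRAD
>
> **Input:** $\theta_0,f,k,T,\delta$, the constants $L,\mu,\zeta_k,P_k$ of Section 4, and a positive bound $\Delta\ge\mathcal L(\theta_0)-\mathcal L_\star$.
>
> Set $\beta=1-\frac\mu{4L}$, $\omega_t=\beta^{T-1-t}$, and $\Gamma=4m\big(\zeta_k^2\sum_{t=0}^{T-1}\omega_t+16P_kL\beta^T\Delta\big)$.
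>
> **For** $t=0,\dots,T-1$:
> - Compute $r_t=\frac1{m\sqrt{\omega_t}}\mathrm{AGG}\big(\sqrt{\omega_t}\nabla\ell(\theta_t;z_1),\dots,\sqrt{\omega_t}\nabla\ell(\theta_t;z_n)\big)$.
> - Set $\theta_{t+1}=\theta_t-\frac1{2L}r_t$.

Besides $q$ convex programs and eigendecompositions per step, the algorithm uses a number of elementary operations polynomial in $n,d,T$ and $\log(1/\delta)$.

## 4. Theoretical Analysis

We begin with the aggregation rule, which needs no assumption on the loss. Throughout, *adaptive* queries may depend on $F$ and on all previous answers. They have no other access to the algorithm's coins or audit requests.

**Theorem 1.** *Let $|F|\le f<n$, $k\ge1$ and $\Gamma>0$. On $T$ adaptive queries $v^1,\dots,v^T$, with probability at least $1-\delta$, AGG makes $\widetilde O(k)$ audits in total and, for every $t\le T$,*
$$\sum_{s\le t}\Big\|\sum_{i\in R}v_i^s(v_i^s)^\top\Big\|_{(k)}\le\Gamma\quad\Longrightarrow\quad\sum_{s\le t}\Big\|\mathrm{AGG}(v^s)-\sum_{i\in R}v_i^s\Big\|^2\le\frac{55f\,\Gamma}k.$$

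**Standard assumptions.** For optimization, we assume that $\mathcal L$ is $L$-smooth and $\mu$-PL (Assumptions 2 and 3 in Appendix A.1). Individual losses need not be smooth or convex. Heterogeneity is measured in only $k$ directions at a time.

**Assumption 1.** *There are $\zeta_k\ge0$ and $P_k\ge1$ such that $\|M(\theta)\|_{(k)}\le\zeta_k^2+P_k\|\nabla\mathcal L(\theta)\|^2$ for all $\theta$.*

Allouah et al. (2024) assume this inequality for the trace, which implies it for every $k$ with $\zeta_k=\zeta_\star$ and $P_k=P$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $k\ge440P_kf/m$. With probability at least $1-\delta$, AUDITGRAD makes $\widetilde O(k)$ audits and*
$$\mathcal L(\theta_T)-\mathcal L_\star\le220\,\frac fm\cdot\frac{\zeta_k^2}{k\mu}+4\Delta\exp\Big(-\frac{\mu T}{4L}\Big).$$
*Without Assumption 3, the algorithm run with $\mu=0$ satisfies instead*
$$\frac1T\sum_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le440\,\frac fm\cdot\frac{\zeta_k^2}k+\frac{32L\Delta}T.$$

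Under a covariance bound, this matches Proposition 1.

**Corollary 1.** *Let $f\le n/2$ and let Assumptions 2 and 3 hold. Suppose that, for all $\theta$ and $j$, the $j$-th largest eigenvalue of $C(\theta)$ is at most $\lambda_j$. For every $k\ge1$, with probability at least $1-\delta$, $\widetilde O(k)$ audits suffice for*
$$\mathcal L(\theta_T)-\mathcal L_\star\le220\,\frac fm\cdot\frac{\bar\lambda_k}\mu+4\Delta\exp\Big(-\frac{\mu T}{4L}\Big).$$

For example, take $\lambda_j=j^{-a}$ with fixed $a\in(0,1)$. The guarantee of TRIMGRAD grows as $d^{1-a}$, and that of spectral filtering stops at order $f/(n\mu)$. Averaging $k$ independently drawn clean gradients can have squared error of order $d^{1-a}/k$. In contrast, Corollary 1 reaches any error $\varepsilon$ with $\widetilde O\big(1+(f/(n\mu\varepsilon))^{1/a}\big)$ audits in every dimension. For a flat spectrum, Proposition 1 shows that $\min\{d,n/32\}$ audits still leave a floor of order $f\lambda_1/(n\mu)$.

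Under the assumptions of Allouah et al. (2024), Theorem 2 reaches error $\varepsilon$ with $\widetilde O\big(1+\frac fm(P+\zeta_\star^2/(\mu\varepsilon))\big)$ audits. Started from the TRIMGRAD model, it has the same iteration bound as their fine-tuning result, without being given the forget set. Their restriction $f=O(n/P)$ becomes a requirement on the number of audits, and this requirement is necessary.

**Proposition 2.** *Let $f\le n/2$, $P\le m$ and $1\le k\le Pf/(4m)$. For every $\varepsilon,\mu>0$, there are convex quadratic losses on $\mathbb R^{k+1}$ and a random forget set of size $f$ with the following properties. Assumptions 1–3 hold with $\zeta_k=0$, $P_k=P$ and $L=\mu$. Every algorithm with at most $k$ audits has excess loss at least $\varepsilon$ with probability at least $1/2$.*

A small retain loss does not rule out a backdoor. For noisy training, Theorem 1 also yields a guarantee on the distribution of the model.

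**Theorem 3.** *Let $|F|=f$, and assume only that $\|M(\theta)\|_{(k)}\le\zeta^2$ for all $\theta$, where $\zeta>0$. Consider $T$ steps of retraining from a fixed $\theta_0$,*
$$\theta_{t+1}=\theta_t-\gamma(\nabla\mathcal L(\theta_t)+\xi_t),$$
*with $\gamma>0$ and independent $\xi_t\sim\mathcal N(0,\sigma^2I)$. Replace $\nabla\mathcal L(\theta_t)$ by $\frac1m\mathrm{AGG}(\nabla\ell(\theta_t;z_1),\dots,\nabla\ell(\theta_t;z_n))$, with budget $\Gamma=mT\zeta^2$. This uses $\widetilde O(k)$ audits with probability at least $1-\delta$, and changes the law of the whole trajectory in total variation by at most*
$$\delta+\frac{4\zeta}\sigma\sqrt{\frac{fT}{mk}}.$$

We do not claim that Theorem 3 is optimal. The noise level $\sigma$ that a model tolerates typically decreases with its dimension.

## 5. Conclusion

For smooth PL losses with a corrupt minority, the value of $k\le n/32$ audits is determined by the mean of the top $k$ eigenvalues of the gradient covariance, up to polylogarithmic factors in the number of audits. This connects robust training, which knows nothing about the forget set, with unlearning methods that know all of it. The results are theoretical: the logarithmic factors are large, audits are assumed correct, and the problem constants are inputs. A practical version, and the optimal audit cost of a distributional certificate, remain open.

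## A. Assumptions and Proofs

### A.1. Assumptions

**Assumption 2** ($L$-smoothness). *For all $\theta,\theta'$, $\mathcal L(\theta')\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$.*

**Assumption 3** ($\mu$-PL). *For some $0<\mu\le L$ and all $\theta$, $\|\nabla\mathcal L(\theta)\|^2\ge2\mu(\mathcal L(\theta)-\mathcal L_\star)$.*

Taking $\theta'=\theta-\nabla\mathcal L(\theta)/L$ in Assumption 2 gives $\|\nabla\mathcal L(\theta)\|^2\le2L(\mathcal L(\theta)-\mathcal L_\star)$.

### A.2. Proofs

#### Proof of Proposition 1

*Construction.* Assume $\bar\lambda_k>0$, since otherwise the claim is trivial. Set
$$D=\min\{f,8k\},\qquad g=\lfloor f/D\rfloor,\qquad b=2\lceil8k/D\rceil,\qquad a^2=\frac{m\bar\lambda_k}{34g\mu^2}.$$
Then $f/2\le Dg\le f$ and $16k\le Db\le32k$.

Form $D$ cells, each containing $b$ groups of $g$ identical samples. Within a cell, the groups come in opposite pairs $\pm a\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. Assign at most $\lfloor17\lambda_j/\bar\lambda_k\rfloor$ pairs in total to coordinate $j$. This is possible because these capacities sum over $j\le k$ to at least $16k\ge Db/2$. All other samples are zero.

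The forget set consists of one uniformly chosen group in each cell, independently across cells, and $f-Dg$ fixed zero samples. There is room for this construction. If $D=8k$, it uses $Dg+f\le2f$ samples, and otherwise it uses $Db\le32k$. Moreover,
$$C(\theta)\preceq\frac{\mu^2}m\sum_{i=1}^nz_iz_i^\top\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$
The samples sum to zero, so the retain minimizer is $\theta_\star=\sum_{j=1}^DX_j$, where $X_j$ is $-g/m$ times the location of the forgotten group of cell $j$. Each $X_j$ has norm $s:=ga/m$.

*Many cells stay uncertain.* Fix the algorithm's coins. Call a cell *open* if at most $b/4$ of its groups were audited and none of them is forgotten. At most $4k/b\le D/4$ cells have more than $b/4$ audited groups. In each cell, the forgotten group is among the first $\lfloor b/4\rfloor$ audited with probability at most $1/4$. By Markov's inequality, at least $D/4$ cells are therefore open with probability at least $1/2$.

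Condition on such a transcript. The $X_j$ remain independent, and in an open cell the forgotten group is uniform among the unaudited groups. There $\|\mathbb EX_j\|\le s/3$, so $X_j$ has variance at least $8s^2/9$. Thus the total variance satisfies $V\ge\frac89s^2\max\{1,D/4\}$.

*Anti-concentration.* Expanding the fourth moment of a sum of independent centered vectors of norm at most $2s$ gives
$$\mathbb E\|\theta_\star-\mathbb E\theta_\star\|^4\le3V^2+4s^2V\le8V^2.$$
Let $Y=\|\hat\theta-\theta_\star\|^2$. Then $\mathbb EY=V+\|\hat\theta-\mathbb E\theta_\star\|^2$, and $(x+y)^4\le8(x^4+y^4)$ gives $\mathbb EY^2\le64(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y\ge V/2$ with probability at least $1/256$. On that event, the excess loss is
$$\frac\mu2Y\ge\frac{\mu Ds^2}{18}=\frac{Dg\bar\lambda_k}{612\,m\mu}\ge\frac{f\bar\lambda_k}{1224\,m\mu}.\qquad\square$$

#### Fair trimming

**Lemma 1.** *Suppose $\|\sum_{i\in R}v_iv_i^\top\|_{(k)}\le\Lambda$, and let $p$ solve (1). Every unit vector $x$ orthogonal to the top $k$ eigenvectors of $\sum_ip_iv_iv_i^\top$ satisfies*
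$$\Big\langle x,\sum_ip_iv_i-\sum_{i\in R}v_i\Big\rangle^2\le\frac{2f\Lambda}k.$$

*Proof.* The constraint defines a compact convex subset of $[0,1]^n$. It contains $\mathbf 1_R$ and a strictly positive vector, so a positive maximizer exists. Optimality in the direction $\mathbf 1_R-p$ gives $\sum_{i\in R}1/p_i\le n$. Therefore
$$\sum_i\frac{(p_i-\mathbf 1_R(i))^2}{p_i}\le\sum_{i\in F}p_i+\sum_{i\in R}\Big(\frac1{p_i}-1\Big)\le2f.$$
Also, $\sum_ip_i\langle x,v_i\rangle^2$ is at most the $(k+1)$-th eigenvalue, which is at most $\Lambda/k$. Cauchy–Schwarz concludes. $\square$

#### Reusing audits

In the next two lemmas, $A\subseteq[n]$ is a fixed hidden set, which will be $F$ or $R$. A procedure has *rate* $\alpha$ if it marks indices independently, each with probability at most $\alpha$, and audits only marked indices. It may read the marking coins of an index, or audit it, only after that index has occurred in a query.

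A *test* is a pair $(B,\phi)$, where $B\subseteq[n]$ and $\phi\in[-1,1]^n$ is supported on $B$. The structure below maintains a vector $w\in\mathbb R^n$. On each test, it either *retires* the indices of $B$, *updates* $w$, or lets the test *pass*. Retired indices may not occur in later tests. The structure may also halt, in which case any procedure using it answers zero from then on.

**Lemma 2.** *Let $0<\tau\le b\le W\le n$, $H=\ln(2n)$, and $K=10+2\log_2(n/\tau)$. There is a structure of rate $O\big(K^2H^2b\tau^{-2}\ln(QK/\delta)\big)$ that processes $Q$ adaptive tests with at most $1024H(n/\tau)^2$ updates. It never retires an index if $W\le10KHb$.*

*With probability at least $1-\delta$, the following hold for as long as each tested set contains at most $b$ elements of $A$ and their union contains at most $W$:*

*(a) The structure does not halt, and every passed test satisfies $|\langle w-\mathbf 1_A,\phi\rangle|\le K\tau$.*

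*(b) At most $W/2$ elements of $A$ are retired.*

*Proof.* **Parameters.** Let $D=10KHb$ and $\nu=\min\{1,D/W\}$. For $0\le j<J$, define
$$N_j=2^{J-j},\qquad\nu_j=\max\{\nu,2/N_j\},\qquad U_j=\tau\sqrt{\frac{N_j}{8\nu_j}},\qquad\eta_j=\frac\tau{2U_j\nu_j}.$$
Then $\nu_j\le1$, $\eta_j\le1$, $U_j\le U_0$, and $U_{J-1}=\tau/2$. Choose the smallest $J\ge1$ for which $U_0\ge4W$. Increasing $J$ by one at most doubles $U_0$, so $U_0\le8W$. Hence $2^J\le512(W/\tau)^2$ and $J+1\le K$.

Let $\iota=3\ln(4QK/\delta)$ and $\alpha=\min\{1,2048\,\iota HD/\tau^2\}$. Draw $J$ independent subsets of $[n]$, each containing every index independently with probability $\alpha$, and mark their union. This gives the claimed rate. Let $y_j$ be $1/\alpha$ times the indicator of the intersection of $A$ with the $j$-th subset, and let $y_0=0$.

**The structure.** Learner $j\in\{0,\dots,J-1\}$ holds $h_j\in\mathbb R^n$, initially zero. Define
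$$Z_j=\sum_i2\cosh h_j(i),\qquad w_j(i)=\frac{2U_j\sinh h_j(i)}{Z_j},\qquad\pi_j(B)=\sum_{i\in B}\frac{2\cosh h_j(i)}{Z_j},$$
and set $w=\sum_jw_j$. A test $(B,\phi)$ is processed as follows.

1. If $\pi_j(B)>\nu_j$ for some $j$, retire $B$.
2. Otherwise, every learner with $|\langle y_{j+1}-y_j-w_j,\phi\rangle|>\tau$ adds $\pm\eta_j\phi$ to $h_j$, using the sign of this inner product.
3. If neither occurs, the test passes.

The structure halts once some learner $j$ has made more than $HN_j/2$ updates. Thus learner $j$ makes at most $HN_j$ updates in any run, and the total is at most $2H2^J\le1024H(n/\tau)^2$. If $W\le D$, then every $\nu_j$ equals one and nothing is retired. For the analysis, cut the run just before the first test that violates the conditions on $b$ or $W$.

**Concentration.** We claim that, with probability at least $1-\delta$, throughout the run,
$$|\langle y_j-\mathbf 1_A,h_i\rangle|\le\tfrac14U_i\|h_i\|_\infty\qquad\text{for }1\le j\le J,\ i\in\{j-1,j\},\ i<J,\tag2$$
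and every test satisfies $|\langle y_J-\mathbf 1_A,\phi\rangle|\le\tau$. This is trivial if $\alpha=1$, so assume $\alpha<1$.

Fix $j$, and condition on $y_1,\dots,y_{j-1}$ and on the coins of whoever chooses the tests. Record the time, learner and sign of each update made by learners $j-1,\dots,J-1$. *This record determines the whole run.* Indeed, learners below $j-1$ use only the conditioned samples, and retirements depend only on the vectors $h_i$.

A record has at most $2HN_{j-1}$ entries, so there are at most $(2QJ+1)^{2HN_{j-1}}$ records. Each realizable record yields at most $2Q$ vectors to be compared with $y_j$. The resulting family of vectors does not depend on $y_j$.

For a fixed vector $g$ whose support contains at most $S$ elements of $A$, Bernstein's inequality gives
$$|\langle y_j-\mathbf 1_A,g\rangle|\le\big(\sqrt{2Sx/\alpha}+x/\alpha\big)\|g\|_\infty$$
except with probability $2e^{-x}$. With $x=\iota HN_{j-1}$, a union bound over the family leaves failure probability at most $\delta/K$.

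For $g=h_i$, we have $x\le2\iota HN_i$ and may take $S=\min\{W,bHN_i\}$. We also have
$$\nu_iS\le D,\qquad\nu_iU_i\le8D.$$
If $\nu_i=\nu$, these follow from $\nu W\le D$ and $U_i\le8W$. If $\nu_i=2/N_i$, the left sides are at most $2bH$ and $\tau/2$. Using $N_i=8\nu_iU_i^2/\tau^2$ and the value of $\alpha$, we obtain
$$\frac{2Sx}\alpha\le\frac{U_i^2}{64},\qquad\frac x\alpha\le\frac{U_i}{16}.$$
This proves (2). For $j=J$ and $g=\phi$, the same calculation with $i=J-1$ and $S=b$ bounds the deviation by $U_{J-1}/4\le\tau$. A union bound over $j$ proves the claim, which we assume from now on.

**Few updates.** Consider the potential
$$\Phi_j=U_j\ln Z_j-\langle y_{j+1}-y_j,h_j\rangle,$$
which starts at $U_jH$. Since $e^t\le1+t+t^2$ for $|t|\le1$, an update with sign $\epsilon$ increases $U_j\ln Z_j$ by at most $\epsilon\eta_j\langle w_j,\phi\rangle+U_j\eta_j^2\pi_j(B)$. It therefore decreases $\Phi_j$ by at least
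$$\eta_j\tau-U_j\eta_j^2\nu_j=\frac{\tau^2}{4U_j\nu_j}=\frac{2U_j}{N_j}.$$
By (2), $\langle y_{j+1}-y_j,h_j\rangle\le\frac12U_j\|h_j\|_\infty$. For $j=0$, this also uses $\langle\mathbf 1_A,h_0\rangle\le W\|h_0\|_\infty$ and $W\le U_0/4$. As $\|h_j\|_\infty\le\ln Z_j$ and $Z_j\ge2n$, we get
$$\Phi_j\ge\tfrac12U_j\ln Z_j\ge\tfrac12U_jH.$$
So learner $j$ makes at most $HN_j/4$ updates, the structure does not halt, and $H\le\ln Z_j\le2H$ throughout.

On a passed test, summing over the learners gives $|\langle y_J-w,\phi\rangle|\le J\tau$. Together with the claim, this proves (a).

**Few retirements.** Assume $\nu=D/W<1$. Charge each retirement to a learner that triggered it. Fix $j$ and an integer $l\ge0$, and consider the retirements charged to $j$ while $\ln Z_j\in[H+l,H+l+1)$. The retired sets are disjoint, and $h_j$ never changes on them again. Each thus contributes more than $\nu e^{H+l}$ to $Z_j$ permanently. At the last of these retirements $Z_j<e^{H+l+1}$, so there are at most $e/\nu$ of them.

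Summing over $l\le H$ and over $j$ gives at most $Ke(H+1)/\nu\le5KH/\nu$ retirements, since $H\ge\ln4$. They contain at most $5KHb/\nu=W/2$ elements of $A$, which proves (b). $\square$

For vector queries, an index *occurs* when $v_i\ne0$.

**Lemma 3.** *For every $u>0$, a procedure of rate $\widetilde O(1/u)$ answers $T$ adaptive queries $v\in(\mathbb R^d)^n$ so that, with probability at least $1-\delta$, every answer $a$ satisfies*
$$\Big\|a-\sum_{i\in A}v_i\Big\|^2\le u\sum_{i\in A}\|v_i\|^2.$$

*Proof.* Let $n_0=\lceil\log_2n\rceil$ and $u_0=u/(576n_0)$. If $u_0<1$, mark every index and answer exactly. Assume $u_0\ge1$. A *block query* consists of a set $B$ and vectors $(v_i)_{i\in B}$ of norm at most one, and asks for $\sum_{i\in A\cap B}v_i$.

**Step 1: blocks of known mass.** Fix $b\in[16u_0,n]$. We answer up to $2nT$ block queries satisfying $|A\cap B|\le b$, each with error at most $\frac12\sqrt{u_0b}$.

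Let $\tau=\sqrt{u_0b}/(C_0\ln^3(2n))$ for a large absolute constant $C_0$. Create independent structures from Lemma 2 with $W=n,n/2,n/4,\dots$, ending at the first value that is at most $10KHb$. All these values are at least $b$, and there are at most $n_0+1$ of them. Every index starts in the first structure and moves to the next one when retired. By (b), each structure receives at most its allowed number $W$ of elements of $A$. The last structure never retires an index.

Given a block query, visit the structures in order. Let $B'$ be the part of $B$ currently in the visited structure, and let $\chi=\sqrt{2\ln(20n)}$. Repeatedly draw $\xi\sim\mathcal N(0,I_d)$ and test $(B',\phi)$, where $\phi_i$ is $\langle\xi,v_i\rangle/\chi$ clipped to $[-1,1]$ for $i\in B'$. Stop when $B'$ is retired or $c$ consecutive tests pass. In the second case, add $\sum_{i\in B'}w(i)v_i$ to the answer. Each index of $B$ is counted exactly once.

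An *attempt* starts at each visit and after each update. During an attempt, the error $E=\sum_{i\in B'}(w(i)-\mathbf 1_A(i))v_i$ is fixed. A fresh $\xi$ satisfies $|\langle\xi,E\rangle|\ge\|E\|/2$ with probability above $0.6$, and causes clipping with probability at most $0.1$. If $\|E\|>2\chi K\tau$, each test therefore has $|\langle w-\mathbf 1_A,\phi\rangle|>K\tau$ with probability at least $1/2$. By (a), such a test cannot pass.

Each structure sees at most $N=2nT+1024H(n/\tau)^2$ attempts. Run it with failure parameter $\delta'$, and take $c=\lceil\log_2(N/\delta')\rceil$ and $Q=\lceil cN\rceil$. Except with probability $2\delta'$, all its accepted errors are at most $2\chi K\tau$. The error of a block query is then at most $2(n_0+1)\chi K\tau$. Since $K=O(\ln(2n)+\ln C_0)$, this is at most $\frac12\sqrt{u_0b}$ for large $C_0$.

**Step 2: blocks of unknown mass.** Keep an independent copy of Step 1 for each $b=n2^{-l}\ge16u_0$, $l\ge0$. Given a block, start at $b=n$. Estimate $|A\cap B|$ by querying copies of one unit vector, with error at most $\frac12\sqrt{u_0b}\le b/8$.

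- If the estimate is at least $3b/8$, then $|A\cap B|\ge b/4$. Answer the block at this scale.
- Otherwise $|A\cap B|<b/2$. Halve $b$ and repeat.

As soon as $b<16u_0$, answer zero, with error at most $|A\cap B|\le16u_0$. In all cases, the error is at most $4\sqrt{u_0|A\cap B|}$.

**Step 3: arbitrary vectors.** Split a query into at most $n$ nonempty blocks $B_l=\{i:2^{l-1}<\|v_i\|\le2^l\}$, $l\in\mathbb Z$. Rescale each block, answer it by Step 2, and sum.

Let $a_l=|A\cap B_l|$ and $V=\sum_{i\in A}\|v_i\|^2$, so that $\sum_l4^la_l\le4V$. The error is at most $4\sqrt{u_0}\sum_l2^l\sqrt{a_l}$, which vanishes if $V=0$. Otherwise, let $l_\star$ be the largest $l$ with $a_l\ge1$. The terms with $l>l_\star-n_0$ sum to at most $2\sqrt{n_0V}$ by Cauchy–Schwarz. The others sum to at most $\sqrt n\,2^{l_\star-n_0+1}\le4\sqrt V$. The error is thus at most $24\sqrt{u_0n_0V}=\sqrt{uV}$.

**Probability and rate.** There are at most $(n_0+1)^2$ structures, so take $\delta'=\delta/(2(n_0+1)^2)$. From the viewpoint of one structure, the rest of the procedure chooses tests adaptively using independent coins, so Lemma 2 applies. Outside the failure events, the conditions on $b$ and $W$ hold by induction over the tests. Each structure has rate $\widetilde O(b/\tau^2)=\widetilde O(1/u)$, and so does their union. $\square$

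#### Allocating audits

**Lemma 4.** *Given $k\ge1$ and $\Gamma>0$, an estimator answers $T$ adaptive queries so that, with probability at least $1-\delta$, it makes $\widetilde O(k)$ audits and its answers $a^s$ satisfy, for all $t$,*
$$\sum_{s\le t}\sum_{i\in R}\|v_i^s\|^2\le\Gamma\quad\Longrightarrow\quad\sum_{s\le t}\Big\|a^s-\sum_{i\in R}v_i^s\Big\|^2\le\frac{f\Gamma}k.$$

*Proof.* Let $\bar l=\lceil\log_2(n/f)\rceil$, $u=f/(2k(\bar l+1)^2)$, and $x_i^t=\sum_{s\le t}\|v_i^s\|^2$. The *level* of $i$ at time $t$ is the smallest $l\in\{0,\dots,\bar l\}$ with $x_i^t>\Gamma/(2^lf)$, or $\bar l$ if there is none.

Level $l$ has its own copy of Lemma 3 with parameter $2^lu$, which receives the vectors of the indices currently at that level. At level $0$, take $A=R$ and use the answer directly. At level $l\ge1$, take $A=F$ and subtract the answer from the sum of all vectors at that level. Return the total over the levels. If more than $2^{l+1}f$ distinct indices would have entered some level $l$, stop auditing and answer zero from then on.

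*Accuracy.* Suppose the premise holds at time $t$. At most $2^lf$ retained indices have $x_i^t>\Gamma/(2^lf)$. Since also $|F|\le f$ and $n\le2^{\bar l}f$, the estimator has not stopped.

The squared errors of level $0$ sum to at most $u\Gamma$. An index accumulates squared norm at most $\Gamma/(2^{l-1}f)$ while at level $l\ge1$. The squared errors of that level therefore sum to at most
$$2^lu\cdot f\cdot\frac\Gamma{2^{l-1}f}=2u\Gamma.$$
By Cauchy–Schwarz over the levels, the total is at most $2(\bar l+1)^2u\Gamma=f\Gamma/k$.

*Audits.* The marks of an index in copy $l$ are unread until it enters level $l$, so they can be drawn at that moment. The number of audits of this copy is thus dominated by a binomial variable with mean $2^{l+1}f\cdot\widetilde O(1/(2^lu))=\widetilde O(k)$. A Chernoff bound and a union bound over the levels conclude. $\square$

#### Proof of Theorem 1

Suppose the premise holds at time $t$, and let $V_s=\|\sum_{i\in R}v_i^s(v_i^s)^\top\|_{(k)}$. Fix $s\le t$, and let $j_\star$ be the largest $j<q$ with $\Lambda_j\ge V_s$. Then $\Lambda_{j_\star}\le2V_s+\Gamma/T$.

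By Lemma 1, $c_j$ is within $\rho_j$ of $c_\star:=(I-\Pi)\sum_{i\in R}v_i^s$ for all $j\le j_\star$. Hence $j_\star$ meets the selection criterion, and the selected index is at least $j_\star$. It follows that $\|c-c_\star\|\le3\rho_{j_\star}$. The squared errors outside the range of $\Pi$ therefore sum to at most
$$\sum_{s\le t}\frac{18f}k\Big(2V_s+\frac\Gamma T\Big)\le\frac{54f\Gamma}k.$$

Each $\Pi$ has rank at most $qk$, so $\sum_{i\in R}\|\Pi v_i^s\|^2\le qV_s$. By Lemma 4 with parameters $qk$ and $q\Gamma$, the squared errors inside the range of $\Pi$ sum to at most $f\Gamma/k$. The two errors are orthogonal at every step, and the number of audits is $\widetilde O(qk)=\widetilde O(k)$. $\square$

#### Proof of Theorem 2

Let $G=\frac{|R|}m(\mathcal L-\mathcal L_\star)$. This function is $2L$-smooth and satisfies
$$2\mu G\le\|\nabla G\|^2\le4LG,\qquad\|\nabla\mathcal L\|\le\|\nabla G\|,\qquad G(\theta_0)\le2\Delta.$$
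Write $G_t=G(\theta_t)$, $g_t=\nabla G(\theta_t)$, and $e_t=r_t-g_t$. Smoothness gives
$$G_{t+1}\le G_t-\frac{\|g_t\|^2}{4L}+\frac{\|e_t\|^2}{4L}\le\beta G_t-\frac{\|g_t\|^2}{8L}+\frac{\|e_t\|^2}{4L}.$$
Let $D_t=\sum_{s\le t}\omega_s\|g_s\|^2$ and $E_t=\sum_{s\le t}\omega_s\|e_s\|^2$, with $D_{-1}=E_{-1}=0$ and $\omega_{-1}=\beta^T$. Multiplying by $8L\omega_t$ and telescoping yields, for $-1\le t<T$,
$$8L\omega_tG_{t+1}+D_t\le16L\beta^T\Delta+2E_t.\tag3$$
Since $\beta\ge3/4$, we have $\omega_{t+1}\|g_{t+1}\|^2\le8L\omega_tG_{t+1}$. Thus $D_{t+1}\le16L\beta^T\Delta+2E_t$ whenever $t+1<T$.

Set
$$\kappa=\frac{55f}{mk},\qquad\Omega=\sum_{t=0}^{T-1}\omega_t,\qquad X=\Omega\zeta_k^2+16P_kL\beta^T\Delta.$$
Then $8\kappa P_k\le1$ and $\Gamma=4mX$. On the event of Theorem 1, we prove $E_t\le4\kappa X$ by induction from $t=-1$. If this holds for $t$, Assumption 1 bounds the sum of the retained Ky Fan norms through step $t+1$ by
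$$2m(\Omega\zeta_k^2+P_kD_{t+1})\le2m(X+8\kappa P_kX)\le\Gamma.$$
Theorem 1 then gives $m^2E_{t+1}\le55f\Gamma/k=4\kappa m^2X$, which completes the induction.

Substituting this bound into (3) at $t=T-1$ gives
$$8LG_T+D_{T-1}\le32L\beta^T\Delta+8\kappa\Omega\zeta_k^2.$$
For $\mu>0$, the first claim follows from $\Omega\le4L/\mu$, $\beta^T\le e^{-\mu T/(4L)}$ and $\mathcal L-\mathcal L_\star\le G$. For $\mu=0$, we have $\omega_t=1$ and $\Omega=T$, and dividing by $T$ gives the second claim. $\square$

#### Proof of Corollary 1

Apply Theorem 2 with $k'=440k$. Since $\|M(\theta)\|_{(k')}\le\|C(\theta)\|_{(k')}+\|\nabla\mathcal L(\theta)\|^2$, Assumption 1 holds with $\zeta_{k'}^2=k'\bar\lambda_{k'}$ and $P_{k'}=1$. The condition on $k'$ holds because $f\le m$. Finally, $\bar\lambda_{k'}\le\bar\lambda_k$. $\square$

#### Proof of Proposition 2

Let $g=\lceil m/P\rceil\le2m/P$, so that $(k+1)g\le f$, and let $a=\sqrt{2\varepsilon/\mu}$. For each coordinate $j\le k+1$, create two groups of $g$ samples, with losses $\frac{\mu m}{2g}(\theta_j-a)^2$ and $\frac{\mu m}{2g}(\theta_j+a)^2$. All other losses are zero. The forget set contains one group per coordinate, chosen uniformly and independently, and is padded to size $f$ with fixed zero losses. This requires at most $2f\le n$ samples.

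Then $\mathcal L(\theta)=\frac\mu2\|\theta-\theta_\star\|^2$, with $\theta_\star$ uniform on $\{\pm a\}^{k+1}$. Moreover,
$$\operatorname{tr}M(\theta)=\frac mg\|\nabla\mathcal L(\theta)\|^2\le P\|\nabla\mathcal L(\theta)\|^2.$$
After $k$ audits, some coordinate has no audited sample, and its sign is uniform given the transcript. With probability at least $1/2$, that coordinate contributes at least $\mu a^2/2=\varepsilon$ to the excess loss. $\square$

#### Proof of Theorem 3

Let $e_t$ be the error in the gradient at step $t$. By Theorem 1, with probability at least $1-\delta$, the audit bound holds and
$$\sum_t\|e_t\|^2\le E:=\frac{55fT\zeta^2}{mk}.$$
Define an auxiliary process that follows the audited one, but uses the exact retain gradient from the first step at which the cumulative squared error would exceed $E$. The two processes agree with probability at least $1-\delta$.

Given the coins of AGG, each error is a function of the iterates so far. By the chain rule for Gaussian transitions, the Kullback–Leibler divergence of the auxiliary trajectory from the retrained one is at most $E/(2\sigma^2)$. Pinsker's inequality bounds their total variation distance by $\sqrt E/(2\sigma)$, and averaging over the coins preserves this bound. The claim follows because $\sqrt{55}/2<4$. $\square$
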